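# When Is the Multiple-Choice Knapsack Bound Tight? Gap Analysis for the Dynamic Knapsack Problem with Arbitrary Item Size Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Multiple Choice Knapsack (MCK) bound for the knapsack problem in which independent random item sizes are observed upon insertion. Blado and Toriello proved that this bound is asymptotically tight under assumptions on the moments of the sizes, their tails, and the growth of the values. We estimate its relative gap, in the worst case over item values, for arbitrary size distributions. Truncate the sizes at the capacity $b$. Let $\eta b$ be the largest mean size, and let $2\delta b$ be the largest mean absolute deviation of the total size of a set whose mean is at most $b$. The gap to a greedy policy is at most $e\delta+5\eta$, and the constant $e$ cannot be lowered. If the means sum to at least $b$, the worst-case gap to the optimal policy is at least $(\delta-9\eta)/85$. For sequences of instances with $\eta\to0$, we obtain a Lindeberg-type condition that is necessary and sufficient for MCK to be tight uniformly in the values. We also show that the smallest limiting ratio of the optimal value to MCK along such sequences is $(1-e^{-2})/2$.

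## 1 Introduction

In the dynamic knapsack problem with stochastic item sizes, a decision maker tries items one at a time and learns each size only upon trying it. The first item that does not fit ends the process. The dynamic program has exponentially many states, so policies are usually assessed against a relaxation, and it matters when that relaxation can be trusted.

The Multiple Choice Knapsack (MCK) bound of Blado, Hu and Toriello [3] is one such relaxation. Blado and Toriello [4, Theorem 3.7] proved that the ratio of the greedy policy's value to MCK tends to one as the capacity grows. They assume that means are bounded above and away from zero, that variances and mean residual sizes are bounded, and that values grow fast enough. They also tested power law sizes that violate these assumptions. For tail index one they observed no convergence, and for tail index two the experiments were inconclusive.

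We replace these sufficient conditions with a two-sided estimate. Let $\gamma^*$ and $\gamma^G$ be the largest relative gaps, over all item values, between MCK and the optimal and greedy policies respectively. With $\delta$ and $\eta$ as in the abstract, our main result is

$$\frac{\delta-9\eta}{85}\;\le\;\gamma^*\;\le\;\gamma^G\;\le\;e\delta+5\eta. \tag{1}$$

The upper bound needs no assumption. The lower bound needs only that the mean truncated sizes sum to at least the capacity. Our contributions are the following.

i) We prove (1). The upper bound shows that a single uniform integrability condition can replace all three assumptions of [4, Theorem 3.7]. Under their moment assumption alone, it gives the rate $O(b^{-1/2})$ for all values.

ii) When $\eta\to0$, we characterize tightness. We show that $\gamma^*\to0$ if and only if, uniformly over the sets that fit on average, the expected number of items occupying a fixed fraction of the knapsack vanishes.

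iii) We find the order of the worst-case gap for power law sizes with a common tail index, scales in a fixed range, and enough items to fill the knapsack on average. The gap vanishes exactly when the index is at least one. At index one its order is $\log\log b/\log b$.

iv) We show that $e$ is the best constant in (1). We also show that, as $\eta\to0$, the optimal and greedy policies both have the sharp guarantee $(1-e^{-2})/2\approx0.432$ against MCK, whatever the distributions.

Our lower bounds concern the worst choice of values. For particular values, MCK can be tighter.

Section 2 fixes notation and recalls the relaxations. Section 3 proves (1) and its consequences, and Section 4 treats the sharp constants. Section 5 concludes, and an appendix contains the power law calculations.

### 1.1 Literature Review

Derman, Lieberman and Ross [7] proved the greedy policy optimal for exponential sizes. Dean, Goemans and Vondrák [6] treated general distributions and gave constant-factor guarantees, including a factor $2+\epsilon$ against the optimal policy for small items. We use their effective values and mean truncated sizes, their Wald-type accounting of attempted items, and their comparison along prefixes of the greedy order. Ma [11] gave a pseudo-polynomial relaxation for integer sizes. Barak and Talgam-Cohen [2] recently improved several bounds on the benefit of adaptivity; those results compare classes of policies with each other.

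The closest results are [4] and the work of Balseiro and Brown [1]. The latter bound the greedy policy's additive loss in terms of an expected maximum of weighted truncated sizes, and deduce asymptotic optimality. Their benchmark is a penalized information relaxation, so their theorem does not control MCK. We know of no earlier necessary and sufficient condition for the tightness of MCK, and no earlier matching lower bound on its gap.

On the probabilistic side, Klass [10] determined the order of the mean absolute deviation of a sum of independent variables. Our Lemma 3.7 is an elementary estimate of that kind, proved with the leave-one-out identity familiar from Poisson approximation [5]. The condition in Theorem 3.10 is a uniform version of the classical criterion for relative stability of sums [8]. The constant $(1-e^{-2})/2$ has also appeared in a different, online knapsack model [9].

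## 2 Problem Formulation and Preliminaries

The knapsack has capacity $b>0$, and the items are $N=\{1,\dots,n\}$. Item $i$ has value $c_i\ge0$ and random size $A_i\ge0$, and the sizes are independent. A policy chooses each item using the sizes seen so far, and collects the values of the items inserted before the first overflow. Let $v^*$ be the optimal expected value. An item with $A_i=0$ almost surely can only reduce relative gaps, so we assume there is none.

**Notation** We write $\mathsf F_i(s)=\mathsf P(A_i\le s)$, $\bar{\mathsf F}_i=1-\mathsf F_i$ and $\tilde{\mathsf E}_i(s)=\mathsf E\min\{A_i,s\}$. Set

$$X_i=\min\{A_i,b\},\qquad w_i=c_i\mathsf F_i(b),\qquad \mu_i=\mathsf EX_i,\qquad Y_i=X_i-\mu_i .$$

Sums over a set $I$ are written $X(I)$, $\mu(I)$, and so on, and $[m]=\{1,\dots,m\}$. Define

$$d(I)=\mathsf E\,Y(I)^+=\tfrac12\mathsf E|Y(I)|,\qquad \delta=\frac1b\max_{\mu(I)\le b}d(I),\qquad \eta=\frac1b\max_{i\in N}\mu_i .$$

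Neither parameter depends on the values, and $\delta\le1$.

The *greedy policy* tries items in non-increasing order of $w_i/\mu_i$, with ties broken arbitrarily. Its expected value is Greedy. This is the ordering used in [6] and in the experiments of [4].

The theorems of [4] order items by $c_i/\mathsf EA_i$ instead. To cover them, we also allow the *untruncated convention* $X_i=A_i$, $w_i=c_i$ for sizes with finite means. Lemmas 3.1–3.3 and Theorem 3.4 hold in both conventions, and Corollary 3.6 uses the untruncated one. Elsewhere sizes are truncated.

For $t\ge0$, let $R_t(I)=\sum_{i\in I}\mathsf E(X_i-t)^+$, and let $W_t(I)$ be $\sum_{i\in I}\min\{X_i,t\}$ minus its mean. The difference $Y(I)-W_t(I)$ is a centered nonnegative variable, so its positive and negative parts have mean at most $R_t(I)$. Also $\operatorname{Var}W_t(I)\le t\mu(I)$. Hence, in either convention,

$$|d(I)-\mathsf EW_t(I)^+|\le R_t(I),\qquad d(I)\le\tfrac12\sqrt{t\mu(I)}+R_t(I). \tag{2}$$

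### 2.1 Multiple-Choice Knapsack Bound

MCK is the supremum of $\sum_{i,s}c_i\mathsf F_i(s)x_{i,s}$ over finitely supported $x\ge0$ on $N\times[0,b]$ that satisfy

$$\sum_{i,s}\tilde{\mathsf E}_i(s)x_{i,s}\le b,\qquad \sum_{i,s}\bar{\mathsf F}_i(s)x_{i,s}\le1,\qquad y_i:=\sum_sx_{i,s}\le1\quad(i\in N). \tag{3}$$

It satisfies $v^*\le\mathrm{MCK}$ [3]. The objective is at most $\sum_iw_iy_i$. Since $\tilde{\mathsf E}_i(b)\le\tilde{\mathsf E}_i(s)+b\bar{\mathsf F}_i(s)$, every feasible $x$ has

$$\sum_i\tilde{\mathsf E}_i(b)\,y_i\le2b. \tag{4}$$

Also $\bar{\mathsf F}_i(b)\le\mu_i/b$, so setting $x_{i,b}=1$ for $i\in I$ is feasible whenever $\mu(I)\le b$. In the truncated convention this gives

$$\mathrm{MCK}\ge w(I)\qquad\text{if }\mu(I)\le b. \tag{5}$$

The worst-case gaps are

$$\gamma^*=\sup_c\Big(1-\frac{v^*}{\mathrm{MCK}}\Big),\qquad \gamma^G=\sup_c\Big(1-\frac{\mathrm{Greedy}}{\mathrm{MCK}}\Big),$$

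where $c\ge0$ ranges over the vectors with $\mathrm{MCK}>0$. Clearly $\gamma^*\le\gamma^G$. Since $v^*$ and MCK are continuous in $c$, our lower bounds also hold if values must be strictly positive.

### 2.2 Pseudo-Polynomial and Quadratic Bounds

For integer sizes and capacity, the bound PP of [11] maximizes the same objective over $x\ge0$ on $N\times\{0,\dots,b\}$. Its constraints are $y_i\le1$ and

$$\sum_i\sum_{s=\sigma}^b\bar{\mathsf F}_i(s-\sigma)x_{i,s}\le1,\qquad \sigma=0,\dots,b .$$

The bound Quad of [4] minimizes $qb+f(N)$ over $q\ge0$ and a class of quadratic set functions $f$ with $f(\varnothing)\ge0$. Its constraints are

$$q\tilde{\mathsf E}_i(s)+f(M\cup i)-\mathsf F_i(s)f(M)\ge c_i\mathsf F_i(s),\qquad M\subseteq N,\ i\notin M,\ s\in[0,b]. \tag{6}$$

Both bounds lie between $v^*$ and MCK [3, 4].

## 3 Asymptotic Analysis

Number the items in greedy order. Let $\tau$ be the first index with $A_1+\dots+A_\tau>b$, or $\infty$ if there is none. Define

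$$M_m=\mu([m]),\qquad H_m=\sum_{i\le m}\mu_i\mathsf P(\tau\ge i),\qquad G_m=\sum_{i\le m}\mu_i\mathsf P(\tau>i).$$

Put $\rho_i=w_i/\mu_i$ and $\rho_{n+1}=0$. Since $c_i\ge w_i$, summation by parts gives

$$\mathrm{Greedy}\ge\sum_m(\rho_m-\rho_{m+1})G_m,\qquad \sum_iw_iy_i=\sum_m(\rho_m-\rho_{m+1})\sum_{i\le m}\mu_iy_i .$$

To prove $\mathrm{Greedy}\ge\kappa\,\mathrm{MCK}$ for some $\kappa\ge0$, it is therefore enough to show that

$$G_m\ge\kappa\sum_{i\le m}\mu_iy_i\qquad\text{for all $m$ and all feasible $x$.} \tag{7}$$

We need three auxiliary results. The first concerns the greedy policy.

**Lemma 3.1.** *For every $m$:*

i) *$H_m\ge\mathsf E\min\{X([m]),b\}$ and $H_m\ge b\,\mathsf P(\tau\le m)$;*

ii) *$G_m\ge(1-\eta)H_m$;*

iii) *if $M_m\le b$, then $H_m\ge(1-\delta)M_m$.*

*Proof.* The event $\{\tau\ge i\}$ is independent of $A_i$, so $H_m=\mathsf E\sum_{i\le\min\{\tau,m\}}X_i$. The sum inside is at least $b$ if $\tau\le m$, and equals $X([m])$ otherwise. This proves (i).

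For (ii), note that $H_m-G_m=\sum_{i\le m}\mu_i\mathsf P(\tau=i)\le\eta b\,\mathsf P(\tau\le m)\le\eta H_m$.

For (iii), let $\pi=\mathsf P(\tau\le m)$ and $L=M_m-H_m=\mathsf E\sum_{\tau<i\le m}X_i$. Then $L\le M_m\pi$, and

$$\delta b\ge\mathsf E\big[X([m])-M_m;\ \tau\le m\big]\ge(b-M_m)\pi+L\ge\frac{bL}{M_m}.\qquad\square$$

The second result controls $d$ on sets whose mean exceeds the capacity.

**Lemma 3.2.** *The function $d$ is non-decreasing under inclusion. If $\eta<1$, $B\ge b$ and $\mu(I)\le B$, then $d(I)\le\delta B/(1-\eta)$.*

*Proof.* The function $\psi(z)=\mathsf E(\sum_iz_iY_i)^+$ is convex. By Jensen's inequality, setting a coordinate to zero cannot increase it. Hence $\psi$ is non-decreasing in each coordinate on $z\ge0$, which gives the first claim.

Consider the polytope $\{z\in[0,1]^I:\sum_i\mu_iz_i\le(1-\eta)b\}$. On it, $\psi$ is maximized at a vertex, and a vertex has at most one fractional coordinate. Rounding that coordinate up gives a set of mean at most $b$. Thus $\psi\le\delta b$ on the polytope. Evaluating $\psi$ at the constant vector $(1-\eta)b/B$ gives the second claim. □

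Call a set $I$ *admissible* if there are $s_i\in[0,b]$ with

$$\sum_{i\in I}\tilde{\mathsf E}_i(s_i)\le b,\qquad \sum_{i\in I}\bar{\mathsf F}_i(s_i)\le1 .$$

These sets correspond to the integral solutions of (3), and their subsets are again admissible. An admissible set can have mean well above $b$, because MCK does not charge for size beyond $s_i$. The third result is the main step. It shows that the resulting overflow is still controlled by $d$.

**Lemma 3.3.** *If $I$ is admissible, then $\mathsf E(X(I)-b)^+\le e\,d(I)+2\eta b$.*

*Proof.* All indices range over $I$. Put

$$\xi_i=\mathbf 1\{A_i>s_i\},\quad p_i=\mathsf E\xi_i,\quad \lambda=\sum_ip_i\le1,\quad h_i=\mathsf E[Y_i\xi_i],\quad \Delta=\sum_ih_i .$$

The variable $f_i=1+p_i-\xi_i$ is nonnegative, has mean one, and is non-increasing in $A_i$. Let $\mathsf Q$ be the probability measure with density $\prod_if_i$. Under $\mathsf Q$ the sizes remain independent, and each is stochastically smaller than under $\mathsf P$. Moreover,

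$$\mathsf E_{\mathsf Q}X_i=\mu_i-h_i=\mathsf E[X_i(1-\xi_i)]+p_i\mu_i\le\tilde{\mathsf E}_i(s_i)+p_i\eta b .$$

Therefore $m_0:=\mathsf E_{\mathsf Q}X(I)=\mu(I)-\Delta$ is at most $b+\eta b$.

Define $\varphi(z)=\mathsf E_{\mathsf Q}(z+m_0-X(I))^+$. This function is convex and 1-Lipschitz, and $\varphi(z)\ge z$. The stochastic ordering gives

$$\mathsf E(X(I)-b)^+\le\eta b+\mathsf E(X(I)-m_0)^+=\eta b+\Delta+\mathsf E(m_0-X(I))^+\le\eta b+\Delta+\varphi(0). \tag{8}$$

We now bound $d(I)=\mathsf E(-Y(I))^+$ from below. Since $1\le2-\lambda\le e^{1-\lambda}$ and $f_j+\xi_j=1+p_j$, we have pointwise

$$e\ge(2-\lambda)\prod_j(f_j+\xi_j)\ge(2-\lambda)\prod_jf_j+\sum_i\xi_i\prod_{j\ne i}f_j .$$

Multiply by $(-Y(I))^+$ and take expectations. The first term on the right becomes $(2-\lambda)\varphi(\Delta)$.

For the term with index $i$ and $p_i>0$, apply Jensen's inequality to $A_i$ conditioned on $\xi_i=1$. This bounds the term from below by

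$$p_i\,\mathsf E_{\mathsf Q}\Big(-\frac{h_i}{p_i}-\sum_{j\ne i}Y_j\Big)^+\ge p_i\,\varphi\Big(\Delta-\frac{h_i}{p_i}-\eta b\Big).$$

The last inequality holds because $-\sum_{j\ne i}Y_j=\Delta+m_0-X(I)+Y_i$ and $Y_i\ge-\eta b$. Indices with $p_i=0$ have $h_i=0$ and can be omitted.

Finally, apply convexity of $\varphi$ with the weights $1-\lambda$ and $p_i$:

$$\begin{aligned}
e\,d(I)&\ge\varphi(\Delta)+(1-\lambda)\varphi(\Delta)+\sum_ip_i\,\varphi\Big(\Delta-\frac{h_i}{p_i}-\eta b\Big)\\
&\ge\Delta+\varphi(-\lambda\eta b)\ \ge\ \Delta+\varphi(0)-\eta b .
\end{aligned}$$

Combining this with (8) proves the lemma. □

**Theorem 3.4.** *For every instance, $\mathrm{Greedy}\ge(1-e\delta-5\eta)\,\mathrm{MCK}$.*

*Proof.* We may assume that $\kappa=1-e\delta-5\eta$ is positive, and we verify (7). Fix $m$ and a feasible $x$, and let $B=\sum_{i\le m}\mu_iy_i$. If $M_m\le b$, Lemma 3.1 gives $G_m\ge(1-\eta)(1-\delta)M_m\ge\kappa B$.

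Suppose $M_m>b$. The solution $x_{i,b}=b/M_m$ for $i\le m$ is feasible and has $B=b$. It thus suffices to treat $B\ge b$.

Maximize $\sum_{i\le m}\mu_iy_i$ subject to (3), using only the variables with $i\le m$ that lie in the support of $x$. This finite linear program has $m+2$ rows and value at least $B$. An optimal basic solution has at most $m+2$ positive variables, slacks included. The $m$ item rows involve disjoint variables, and each contains a positive one. Hence at most two of them contain more than one.

Discarding those items leaves an integral solution, and so an admissible set $I\subseteq[m]$ with $\mu(I)\ge B-2\eta b$. By removing further items one at a time if necessary, we can also ensure $\mu(I)\le B$.

Lemmas 3.1–3.3 now yield

$$H_m\ge\mathsf E\min\{X(I),b\}=\mu(I)-\mathsf E(X(I)-b)^+\ge B-4\eta b-\frac{e\delta B}{1-\eta}. \tag{9}$$

Since $b\le B$, Lemma 3.1(ii) gives $G_m\ge\big((1-\eta)(1-4\eta)-e\delta\big)B\ge\kappa B$. □

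We next apply the theorem in the setting of [4, Theorem 3.7]. There, an infinite sequence of items with finite means is sorted by $c_i/\mathsf EA_i$. The quantities $\mathrm{Greedy}(b)$ and $\mathrm{MCK}(b)$ are the limits of their values on the first $n$ items. We need only the following condition.

**Assumption 3.5.** As $t\to\infty$, $\ u(t):=\sup_i\mathsf E(A_i-t)^+/\mathsf EA_i\to0$.

This holds for identically distributed sizes with finite mean. It also holds if the means are bounded away from zero and some moment of order greater than one is uniformly bounded. In particular, it follows from [4, Assumption 3.1], which requires $0<\underline\mu\le\mathsf EA_i\le\hat\mu$ and $\operatorname{Var}A_i\le V$.

**Corollary 3.6.** *Under Assumption 3.5, $\mathrm{Greedy}(b)/\mathrm{MCK}(b)\to1$ as $b\to\infty$, uniformly in the values. Under [4, Assumption 3.1],*

$$1-\frac{\mathrm{Greedy}(b)}{\mathrm{MCK}(b)}\le\frac e2\sqrt{\frac V{\underline\mu\,b}}+\frac{5\hat\mu}b .$$

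*Both statements also hold for sequences of finite instances with $b\to\infty$ whose items satisfy the respective assumption uniformly.*

*Proof.* Use the untruncated convention on any finite set of items. For every $t$ with $u(t)<1$, we have $\mu_i\le t/(1-u(t))$. By (2), also $\delta\le\frac12\sqrt{t/b}+u(t)$. Hence $\eta$ and $\delta$ tend to zero uniformly in the item set.

Under [4, Assumption 3.1], a set of mean at most $b$ has at most $b/\underline\mu$ items. Thus $\delta\le\frac12\sqrt{V/(\underline\mu b)}$ and $\eta\le\hat\mu/b$.

Apply Theorem 3.4 and, for an infinite sequence, let $n\to\infty$. The limits are finite for large $b$: since $\tilde{\mathsf E}_i(b)\ge(1-u(b))\mu_i$, inequality (4) gives $\mathrm{MCK}\le2\rho_1b/(1-u(b))$. □

The corollary contains Theorems 3.7 and 3.11 of [4]. It needs none of their conditions on residual sizes or values, and no case distinction on the growth of the capacity.

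### 3.1 A Matching Lower Bound

A lower bound on $\gamma^*$ must defeat every policy, including those that postpone the risky items. We do this by giving those items extra value. The next lemma limits how much value we have to add.

**Lemma 3.7.** *Fix $I$ and $t\ge0$, and let $\lambda=\sum_{i\in I}\mathsf P(Y_i>t)$. Then*

$$\sum_{i\in I}\mathsf E[Y_i;\,Y_i>t]\le d(I)\sqrt{12\lambda+4}. \tag{10}$$

*Consequently, for $t>0$, $\ \sum_{i\in I}\mathsf E(Y_i-t)^+\le3d(I)^2/t+t/3$.*

*Proof.* Let $a=\sqrt{3\lambda+1}$, and let $\Phi$ be the distribution function with density

$$\Phi'(z)=\frac3{4a}\Big(1-\frac{(z-\lambda)^2}{a^2}\Big)^+.$$

Let $T$ count the $i\in I$ with $Y_i>t$, and let $T_i$ be the same count without item $i$. Let $\Theta$ be an independent uniform variable on $[0,1]$. Since $Y_i$ is centered and independent of $T_i$,

$$\mathsf E[Y_i\Phi(T)]=\mathsf E\big[Y_i(\Phi(T)-\Phi(T_i))\big]=\mathsf E[Y_i;\,Y_i>t]\ \mathsf E\,\Phi'(T_i+\Theta).$$

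Moreover,

$$\mathsf E(T_i+\Theta-\lambda)^2=\operatorname{Var}T_i+\tfrac1{12}+\big(\tfrac12-\mathsf P(Y_i>t)\big)^2\le\lambda+\tfrac13=\frac{a^2}3 .$$

It follows that $\mathsf E\,\Phi'(T_i+\Theta)\ge1/(2a)$. Because $0\le\Phi\le1$, we have $d(I)\ge\sum_i\mathsf E[Y_i\Phi(T)]$, which proves (10).

For the second claim, subtract $t\lambda$ from both sides of (10). Then use $d\sqrt{12\lambda+4}\le3d^2/t+t\lambda+t/3$, an instance of the arithmetic-geometric mean inequality. □

**Theorem 3.8.** *If $\mu(N)\ge b$, then $\gamma^*\ge(\delta-9\eta)/85$.*

*Proof.* Assume $\delta>9\eta$, since there is nothing to prove otherwise. Then $\mathsf F_i(b)\ge1-\eta>0$, so we may specify the values through $w$.

Choose $I$ with $\mu(I)\le b$ and $d(I)=\delta b$. By monotonicity of $d$, we may take $I$ inclusion-maximal among the sets of mean at most $b$. As $\mu(N)\ge b$, this gives $\mu(I)\ge b-\eta b$. Therefore

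$$\mathsf E(X(I)-b)^+\ge\delta b-\eta b. \tag{11}$$

Let $t=\delta b/3$ and $g_i=\mathsf E(Y_i-t)^+\le\eta b$. Set

$$w_i=\mu_i+\frac bt\,g_i\quad(i\in I),\qquad w_i=0\quad(i\notin I).$$

Lemma 3.7 gives $g(I)\le27t+t/3$, and so $w(I)\le85b/3$.

Fix a policy, and let $U$ be the random set of items of $I$ that it never attempts. Whether an item is attempted is independent of its own size. Hence $\mathsf EX(U)=\mathsf E\mu(U)$, and the policy's expected value is at most $w(I)-\mathsf Ew(U)$.

Let $J$ be the item that overflows. Terms involving $J$ are read as zero if no item of $I$ overflows. The inserted items have total size at most $b$, so

$$(X(I)-b)^+\le X(U)+X_J\le X(U)+\eta b+t+(Y_J-t)^+. \tag{12}$$

Call an attempt at $i\in I$ *late* if the other items of $I$ not yet attempted have total $g$-weight at most $t$. This is determined before $A_i$ is seen. On every sample path, the items attempted late have total $g$-weight at most $t+\eta b$. Thus

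$$\mathsf E\sum_{i\text{ late}}(Y_i-t)^+=\mathsf E\sum_{i\text{ late}}g_i\le t+\eta b .$$

If $J\in I$ is not late, then $g(U)>t$, and so $(Y_J-t)^+\le b\le(b/t)g(U)$.

Taking expectations in (12) and using (11), we obtain

$$\delta b-\eta b\le\mathsf E\mu(U)+\frac bt\,\mathsf Eg(U)+2t+2\eta b=\mathsf Ew(U)+2t+2\eta b .$$

Every policy therefore has $\mathsf Ew(U)\ge(\delta-9\eta)b/3$. Since $w(I)\le85b/3$,

$$v^*\le\Big(1-\frac{\delta-9\eta}{85}\Big)w(I). \tag{13}$$

The result follows from (5). □

Theorems 3.4 and 3.8 together give (1). The same values also defeat the two stronger relaxations.

**Corollary 3.9.** *Suppose $\mu(N)\ge b$. For integer sizes and capacity, the worst-case relative gap between PP and $v^*$ is at least $(\delta-9\eta)/85-\eta$. If no size can exceed $b$, the worst-case relative gap between Quad and $v^*$ is at least $(\delta-9\eta)/85$.*

*Proof.* By (13), it suffices to show that $\mathrm{PP}\ge(1-\eta)w(I)$ and $\mathrm{Quad}\ge w(I)$ whenever $\mu(I)\le b$.

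For PP, set $x_{i,s}=1/(b+1)$ for all $i\in I$ and all $s$. The average of $\bar{\mathsf F}_i$ over $\{0,\dots,b\}$ is at most its average over $\{0,\dots,b-1\}$, which equals $\mu_i/b$. Hence $x$ is feasible, and its objective is at least $(1-\eta)c(I)\ge(1-\eta)w(I)$.

For Quad, constraint (6) at $s=0$ gives $f\ge0$ by induction. At $s=b$ it reads $q\mu_i+f(M\cup i)-f(M)\ge c_i$. Summing along a chain from $N\setminus I$ to $N$ yields $qb+f(N)\ge c(I)=w(I)$. □

### 3.2 A Necessary and Sufficient Condition

Consider now any sequence of capacities and finite families of sizes, with no relation imposed between consecutive families. We require only that $\eta\to0$. Some such requirement is needed, since the deterministic knapsack problem has $\delta=0$ and can have a constant integrality gap.

**Theorem 3.10.** *If $\eta\to0$, the following are equivalent:*

*(a) $\gamma^G\to0$;*

*(b) $\gamma^*\to0$;*

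*(c) for every $\epsilon\in(0,1]$, $\ \displaystyle\max_{\mu(I)\le b}\ \sum_{i\in I}\mathsf P(A_i>\epsilon b)\to0$;*

*(d) $\delta\to0$.*

*Proof.* Theorem 3.4 shows that (d) implies (a), and (a) trivially implies (b). By (2) with $t=\epsilon b$, the parameter $\delta$ is at most $\sqrt\epsilon/2$ plus the maximum in (c). So (c) implies (d).

It remains to show that (b) implies (c). Theorem 3.8 does not apply directly, because we have not assumed $\mu(N)\ge b$. Suppose (c) fails for some $\epsilon$, and put $p_i=\mathsf P(A_i>\epsilon b)\le\eta/\epsilon$. Along a subsequence there are sets $I$ with $\mu(I)\le b$ and $\lambda:=p(I)\ge\lambda_0>0$. Set $c_i=p_i$ on $I$ and $c_i=0$ elsewhere. By (5), $\mathrm{MCK}\ge(1-\eta)\lambda$.

Let $K=\lceil1/\epsilon\rceil$. Eventually $p_i\le\lambda/(4K)$ for all $i$. Fix a policy. After it ends, continue revealing the remaining items of $I$ without reward. Divide the revealed items of $I$ into consecutive blocks, closing a block once its $p$-weight reaches $\lambda/(4K)$. The first $K$ blocks exist, and their total weight is at most $\lambda/2$.

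Call a size *large* if it exceeds $\epsilon b$. Within a block, the process

$$\mathbf 1\{\text{no large size so far}\}\cdot\exp(\text{weight so far})$$

is a supermartingale, because $(1-p)e^p\le1$. Given the past, the block therefore contains a large size with probability at least $1-e^{-\lambda_0/(4K)}$.

With probability at least $\beta=(1-e^{-\lambda_0/(4K)})^K$, each of the first $K$ blocks contains a large size. These blocks then exceed the capacity, and the policy earns at most $\lambda/2$. Hence $v^*\le(1-\beta/2)\lambda$, and (b) fails. □

For example, suppose the sizes are identically distributed and there are at least $b/\tilde{\mathsf E}(b)$ items. Then $\eta=\tilde{\mathsf E}(b)/b\to0$ automatically as $b\to\infty$, and

$$\gamma^*\to0\quad\Longleftrightarrow\quad b\,\bar{\mathsf F}(b)/\tilde{\mathsf E}(b)\to0 .$$

The right-hand side is (c) with $\epsilon=1$. It implies (c) for smaller $\epsilon$ because $\tilde{\mathsf E}(\epsilon b)\le\tilde{\mathsf E}(b)$.

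### 3.3 Case Study: Power Law Distributions

Let $\bar{\mathsf F}_i(s)=(1+s/a_i)^{-\alpha}$ with $\alpha>0$. Up to scaling, the three families tested in [4, Section 3.2] have $\alpha=1,2,3$.

**Proposition 3.11.** *Fix $\alpha$, suppose the $a_i$ lie in a fixed compact subset of $(0,\infty)$, and suppose $\mu(N)\ge b$. As $b\to\infty$, both $\gamma^*$ and $\gamma^G$ have the following exact order.*

| Tail index | Order of the gap |
|---|---|
| $\alpha>2$ | $b^{-1/2}$ |
| $\alpha=2$ | $\sqrt{(\log b)/b}$ |
| $1<\alpha<2$ | $b^{1/\alpha-1}$ |
| $\alpha=1$ | $(\log\log b)/\log b$ |
| $0<\alpha<1$ | $1$ |

The proof is in Appendix A. With scales in a fixed range, MCK is thus asymptotically tight for all three families of [4]. This settles their inconclusive case $\alpha=2$, and reverses the conclusion their experiments suggested for $\alpha=1$. Their nearly constant gaps for $\alpha=1$ are consistent with our rate: $\log\log b/\log b$ only falls from about $0.28$ to about $0.21$ as $b$ grows from $10^3$ to $10^5$.

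## 4 Sharp Constants

We first show that the leading constant in Theorem 3.4 is best possible, even against the optimal policy.

**Proposition 4.1.** *There are no constants $C<e$ and $C'$ such that $\gamma^*\le C\delta+C'\eta$ for all instances.*

*Proof.* For an integer $h\ge2$, take $n=b=h^2$ items of unit value. Each has size $1+h$ with probability $1/n$, and size $1$ otherwise. Setting $x_{i,1}=1$ for all $i$ gives $\mathrm{MCK}\ge n-1$.

Let $T_j$ count the large sizes among the first $j$ items. Since $\mathsf ET_n=1$,

$$\delta b\le h\,\mathsf E(T_n-1)^+=h\,\mathsf P(T_n=0)\le h/e .$$

Thus $\delta\le1/(eh)$, while $\eta\le2/h^2$.

The items are identical, so their order is irrelevant. For a fixed integer $L$ and $h>L$, keeping only the last $Lh$ terms of the sum gives

$$n-v^*=\sum_{j=1}^n\mathsf P(j+hT_j>n)\ge\sum_{r=0}^{Lh-1}\mathsf P(hT_{n-Lh}>r)=h\,\mathsf E\min\{T_{n-Lh},L\}.$$

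As $h\to\infty$, the variable $T_{n-Lh}$ converges in law to a Poisson variable of mean one. Letting $L\to\infty$ afterwards gives $n-v^*\ge(1-o(1))h$. Hence $\gamma^*\ge(1-o(1))/h$, which proves the claim. □

Next we determine how loose MCK can be, as $\eta\to0$, when the condition of Theorem 3.10 fails.

**Theorem 4.2.** *Every instance satisfies*

$$\mathrm{Greedy}\ge(1-\eta)\,\frac{1-e^{-2}}2\,\mathrm{MCK}.$$

*There are instances with unit values and $\eta\to0$ for which $v^*/\mathrm{MCK}\to(1-e^{-2})/2$.*

*Proof.* By Lemma 3.1(i),

$$H_{m+1}-H_m=\mu_{m+1}\mathsf P(\tau>m)\ge\mu_{m+1}(1-H_m/b).$$

Starting from $H_0=0$, induction gives $b-H_m\le b\prod_{i\le m}(1-\mu_i/b)\le be^{-M_m/b}$. A product of this form also underlies the polymatroid bound of [6]. By concavity of $1-e^{-z}$,

$$H_m\ge\frac{1-e^{-2}}2\min\{M_m,2b\}.$$

By (4), $\sum_{i\le m}\mu_iy_i\le\min\{M_m,2b\}$. Lemma 3.1(ii) and (7) now give the inequality.

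For the example, take $n\ge3$ items and $b=n^2$. Each size equals $b$ with probability $2/n$, and equals $1$ otherwise. Then $\mu_i\le2n+1$, so $\eta\to0$.

Set $x_{i,1}=1/2$ and $x_{i,b}=(n-1)/(2n)$. The first constraint of (3) has left side at most $n/2+(n-1)(2n+1)/2<b$, and the second holds with equality. Hence $\mathrm{MCK}\ge n-3/2$.

For $j\ge2$, the first $j$ items fit only if all of them have size one. Therefore

$$v^*=1+\sum_{j=2}^n(1-2/n)^j\sim\frac{1-e^{-2}}2\,n .$$

Together with the inequality already proved, this gives the limit. □

Finally, when individual large sizes contribute negligibly to the fluctuations, the gap is asymptotic to $\delta$ itself.

**Proposition 4.3.** *Consider a sequence of instances with $\mu(N)\ge b$, $\delta\to0$ and $\eta=o(\delta)$. Suppose there are levels $t\ge0$ with $t+R=o(\delta b)$, where $R=\max_{\mu(I)\le b}R_t(I)$. Then $\gamma^*\sim\gamma^G\sim\delta$.*

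*Proof.* For the lower bound, take $I$ as in Theorem 3.8, with $w_i=\mu_i$ on $I$ and $w_i=0$ elsewhere. In (12), use $X_J\le t+\sum_{i\in I}(X_i-t)^+$. With (11), this gives $\mathsf Ew(U)\ge\delta b-\eta b-t-R$ for every policy. Since $w(I)\le b$, inequality (5) yields $\gamma^*\ge(1-o(1))\delta$.

For the upper bound, let $I$ be admissible. Summing the expectations of

$$X_i\le\min\{A_i,s_i\}+t\,\mathbf 1\{A_i>s_i\}+(X_i-t)^+$$

gives $\mu(I)\le b+t+R_t(I)$. By (4), $\mu(I)\le2b$. Once $\eta\le1/2$, the set $I$ therefore splits into three sets of mean at most $b$, and $R_t(I)\le3R$. Hence

$$\mathsf E(X(I)-b)^+\le d(I)+t+3R .$$

Using this in (9) in place of Lemma 3.3 gives $\gamma^G\le\delta+3\eta+(t+3R)/b$. □

For example, take identically distributed sizes with mean $\mu$ and variance $0<\sigma^2<\infty$, and enough items that $\mu(N)\ge b$. A maximal set of mean at most $b$ has $k\sim b/\mu$ items. Truncation at $b$ changes its deviation by at most $k\,\mathsf E(A-b)^+=o(1)$. The central limit theorem and uniform integrability then give $\delta b\sim\sigma\sqrt{k/(2\pi)}$.

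Take $t=\epsilon\sqrt b$ with $\epsilon\to0$ slowly enough. Then $R\le k\,\mathsf E[A^2;A>t]/t=o(\sqrt b)$, and the proposition yields

$$\gamma^*\sim\gamma^G\sim\frac\sigma{\sqrt{2\pi\mu b}} .$$

## 5 Conclusions

When there are enough items to fill the knapsack on average, the worst-case gap of MCK is determined by the mean absolute deviation parameter $\delta$, up to absolute constants and an additive term of order $\eta$. When $\eta\to0$, the bound is tight uniformly in the values exactly when a uniform weak law of large numbers holds. In that regime the greedy policy always earns at least $(1-e^{-2})/2-o(1)$ of the bound.

Several questions remain. The constant $1/85$ is unlikely to be optimal. We have not characterized tightness for one prescribed sequence of values. We also do not know the worst ratio of $v^*$ to MCK when $\eta$ is unrestricted.

## References

[1] S.R. Balseiro and D.B. Brown, *Approximations to Stochastic Dynamic Programs via Information Relaxation Duality*, Operations Research **67** (2019), 577–597.

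[2] Z. Barak and I. Talgam-Cohen, *Stochastic Knapsack: Semi-Adaptivity Gaps and Improved Approximation*, arXiv:2602.24042, 2026.

[3] D. Blado, W. Hu, and A. Toriello, *Semi-Infinite Relaxations for the Dynamic Knapsack Problem with Stochastic Item Sizes*, SIAM Journal on Optimization **26** (2016), 1625–1648.

[4] D. Blado and A. Toriello, *Relaxation Analysis for the Dynamic Knapsack Problem with Stochastic Item Sizes*, SIAM Journal on Optimization **29** (2019), 1–30. Numbering refers to the version of January 19, 2018.

[5] L.H.Y. Chen, *Poisson Approximation for Dependent Trials*, Annals of Probability **3** (1975), 534–545.

[6] B.C. Dean, M.X. Goemans, and J. Vondrák, *Approximating the Stochastic Knapsack Problem: The Benefit of Adaptivity*, Mathematics of Operations Research **33** (2008), 945–964.

[7] C. Derman, G.J. Lieberman, and S.M. Ross, *A Renewal Decision Problem*, Management Science **24** (1978), 554–561.

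[8] B.V. Gnedenko and A.N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.

[9] J. Jiang, W. Ma, and J. Zhang, *Tight Guarantees for Multi-unit Prophet Inequalities and Online Stochastic Knapsack*, arXiv:2107.02058, 2021.

[10] M.J. Klass, *Precision Bounds for the Relative Error in the Approximation of $E|S_n|$ and Extensions*, Annals of Probability **8** (1980), 350–367.

[11] W. Ma, *Improvements and Generalizations of Stochastic Knapsack and Multi-Armed Bandit Algorithms*, Proceedings of the Twenty-Fifth Annual ACM-SIAM Symposium on Discrete Algorithms, 2014, pp. 1154–1163.

## Appendix A - Proof of Proposition 3.11

*Proof.* All implied constants depend only on $\alpha$ and the range of the $a_i$. By monotonicity of $d$, it suffices to consider sets $I$ that are inclusion-maximal subject to $\mu(I)\le b$. Let $k=|I|$. Integrating the tails gives

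$$k\asymp b\quad(\alpha>1),\qquad k\asymp b/\log b\quad(\alpha=1),\qquad k\asymp b^\alpha\quad(\alpha<1).$$

In each case $\eta\asymp1/k\to0$.

*Case $\alpha<1$.* Here $\sum_{i\in I}\mathsf P(A_i>b)\asymp1$. Condition (c) of Theorem 3.10 fails along every subsequence, so $\gamma^*$ is bounded away from zero.

*Case $\alpha>2$.* The variances are bounded, so $d(I)=O(\sqrt k)$. Also $\mathsf EY_i^+$ is bounded away from zero. Inequality (10) with $t=0$ and $\lambda\le k$ then gives $d(I)=\Omega(\sqrt k)$.

*Case $\alpha=2$.* Take $t=\sqrt k$ and write $W=W_t(I)$. Then $R_t(I)=O(\sqrt k)$ and $\mathsf EW^2\asymp k\log k$. The summands of $W$ are bounded by $t$ in absolute value, so

$$\mathsf EW^4\le3(\mathsf EW^2)^2+t^2\,\mathsf EW^2=O\big((\mathsf EW^2)^2\big).$$

Hölder's inequality gives $\mathsf E|W|\ge(\mathsf EW^2)^{3/2}/(\mathsf EW^4)^{1/2}$. Hence $\mathsf E|W|\asymp\sqrt{k\log k}$, and (2) gives the same order for $d(I)$.

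*Case $1\le\alpha<2$.* Take $t=k^{1/\alpha}=o(b)$. Then $\operatorname{Var}W_t(I)=O(kt^{2-\alpha})=O(t^2)$, and

$$R_t(I)\asymp R_{2t}(I)\asymp k\int_t^bs^{-\alpha}\,ds\asymp\begin{cases}k^{1/\alpha},&1<\alpha<2,\\ k\log\log b,&\alpha=1.\end{cases}$$

By (2), $d(I)=O(R_t(I))$. Conversely, apply (10) at level $t$. Here $\lambda=O(kt^{-\alpha})=O(1)$. Since $\mu_i\le t$ for large $b$, the left side of (10) is at least $R_{2t}(I)$. Thus $d(I)\asymp R_t(I)$.

For every $\alpha\ge1$, these estimates show that $\delta$ has the order listed in the table and that $\eta=o(\delta)$. The proposition then follows from (1). □
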